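# Compressing Private Local Randomizers Without Their Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman and Talwar showed that the report of a locally differentially private (LDP) randomizer can be replaced by the seed of a pseudo-random generator (PRG). Their client must compute the ratio of the randomizer's output density to a reference density. We remove this requirement. Our client only runs the randomizer, and it keeps the deletion privacy parameter $\varepsilon$ exactly, whatever generator is used. With a strong PRG it sends logarithmically many bits. On every input, the decoded report then fools, to any inverse-polynomial error, any given family of tests that can be checked efficiently from samples. On average over any given input distribution, a non-uniform client fools all circuits of a given size.

We also show that these qualifications are necessary. For clients that use only samples, efficient compression is equivalent to efficient testing, and negligible error is impossible in polynomial time. Assuming subexponentially secure trapdoor permutations, some polynomial-time LDP randomizer has no efficient compression to polylogarithmic length that fools all small circuits on all inputs.

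## 1 Introduction

In federated data analysis each user applies a local randomizer $\mathcal R\colon X\to Y$ to their data and sends the result to a server. Accurate randomizers for high-dimensional problems have long outputs, although privacy guarantees that these outputs say little about the input. This suggests that it should be possible to shorten the reports of any randomizer automatically.

Feldman and Talwar [FT21] gave such a transformation without shared randomness. Suppose that every output distribution of $\mathcal R$ is within a factor $e^\varepsilon$ of a samplable reference distribution $\rho$. Their client generates candidates from $\rho$ with a PRG $G$, performs rejection sampling, and sends the accepted seed. Their main theorem assumes that $G$ fools, with error $\beta<e^{-\varepsilon}/2$, tests that run longer than the client. It concludes that the seed is $(\varepsilon+2e^\varepsilon\beta)$-DP and that the decoded report is computationally indistinguishable from $\mathcal R(x)$, with error $\gamma+e^\varepsilon\ln(1/\gamma)\beta$. For arbitrary $G$ their privacy bound is $2\varepsilon$.

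This client is efficient only if the ratio $\Pr[\mathcal R(x)=y]/\rho(y)$ is easy to compute. An efficient implementation of $\mathcal R$ need not provide the ratio. For example, a device may run noisy gradient descent and release only the last iterate. The density is then an integral over the hidden iterates, and conditioning on them forfeits the privacy gained by hiding them [FMTT18]. We ask what can be compressed when all one can do with $\mathcal R$ is run it.

### 1.1 Our contribution

Our main result (Theorem 3.6) replaces the density ratio by a *tester* for a family $\mathcal D$ of tests. A tester is an algorithm that accepts a sample of genuine reports and rejects a sample from any source that $\mathcal D$ can tell apart from them. It does not have to find the distinguishing test. From a tester we build a client with three properties.

- It accesses $\mathcal R$ only by running it.
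- It is deletion $\varepsilon$-DP for every function $G$.
- If $G$ fools circuits of a certain polynomial size with error $\beta$, then on every input the decoded report fools $\mathcal D$ with error $3\gamma+e^\varepsilon\beta$.

The running time is polynomial in $e^\varepsilon$, $1/\gamma$ and the cost of the tester. For an explicit list of $m$ tests, $O(\log(2m)/\gamma^2)$ runs of $\mathcal R$ suffice (Theorem 3.7). This covers uniform time-bounded tests, as well as every efficient unbiased averaging estimator of frequencies or means (Section 5). For inputs drawn from a given distribution, no tester is needed to fool all circuits of a given size (Theorem 3.8).

The client draws several seeds, scores them, and projects the scores onto the set of selection probabilities that privacy allows. Privacy therefore holds for any score. The ideal score is the unknown density ratio, and the client learns a substitute for it by playing against the tester.

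Our utility guarantee is weaker than that of [FT21] in two respects, and Section 4 shows that both are forced by the absence of the ratio. First, we do not fool all circuits on all inputs at once. Under a standard cryptographic assumption no efficient client with short messages does, even given the code of $\mathcal R$ (Theorem 4.1). For clients that use only samples, testability is exactly the right condition (Theorem 4.2). Second, polynomial time gives inverse-polynomial error rather than negligible error. This is unavoidable for such clients (Theorem 4.3).

### 1.2 Related Work

The closest work is [FT21], which extends an idea of Mishra and Sandler [MS06]. We keep its decoder and its use of threshold tests to analyze the PRG.

With shared randomness, general compression schemes appear in [BS15, BNS19, SCB+22, LCÖL24]. Shah et al. [SCB+22] obtain $2\varepsilon$-DP in general. They obtain $\varepsilon$-DP for "cap-based" randomizers, whose densities take two values, by forcing the selection probabilities into a fixed interval. Our selection step extends this idea to arbitrary scores. Liu et al. [LCÖL24] reproduce the output distribution exactly with $2\alpha\varepsilon$-DP for $\alpha>1$. Bang and Lee [BL26] study exact simulation of RAPPOR at its original privacy level. All these schemes use the output probabilities of the randomizer. We know of no earlier general scheme that works from samples alone.

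The hardness results for channel simulation in [AT20, FW24] concern targets that are themselves hard to sample. The target in Theorem 4.1 is easy to sample and is within a constant factor of uniform.

Learning a bounded density that fools a family of tests is the method behind the dense model, regularity and leakage simulation theorems [RTTV08, TTV09, JP14]. Constructive versions based on projections appear in [BHK09, VZ13], and the link between dense models and privacy appears in [MPRV09]. Lemma 3.4 applies the standard analysis of follow-the-regularized-leader [SS12] inside each batch of candidates. This avoids estimating a normalizing constant, which is why privacy is exact. Reweighting one sample to match another under box constraints is familiar from kernel mean matching [HSG+06]. Our use of a tester follows the reductions from learning to refutation in [Vad17, KL18]. Theorem 4.3(1) uses a hidden-coordinate argument in the style of Shamir [Sha14].

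## 2 Preliminaries

The sets $X$ and $Y$ are finite sets of bit strings, $P_x$ is the distribution of $\mathcal R(x)$, and $|u|_+=\max\{u,0\}$. Distributions $P,Q$ are $(\varepsilon,\delta)$-close if both $\sum_y|P(y)-e^\varepsilon Q(y)|_+$ and $\sum_y|Q(y)-e^\varepsilon P(y)|_+$ are at most $\delta$.

**Definition 2.1.** A randomizer is *replacement $(\varepsilon,\delta)$-DP* if all pairs $P_x,P_{x'}$ are $(\varepsilon,\delta)$-close. It is *deletion $(\varepsilon,\delta)$-DP* if every $P_x$ is $(\varepsilon,\delta)$-close to one reference distribution $\rho$. We omit $\delta$ when it is zero.

As in [FT21], we assume throughout that $\rho$ is the distribution of $\mathcal R_\emptyset(r)$ for uniform $r\in\{0,1\}^t$. Here $\mathcal R_\emptyset$ is a known circuit of size $T_\emptyset$. For $0<a<1<b$ let
$$\mathcal B=\{\text{distributions }Q:\ a\rho\le Q\le b\rho\},\qquad V=(b-1)(1-a)<b .$$
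We call $\mathcal R$ *$(a,b,\delta)$-bounded* if every $P_x$ is within total variation distance $\delta$ of $\mathcal B$. For a deletion $\varepsilon$-DP randomizer we always take $a=e^{-\varepsilon}$, $b=e^\varepsilon$ and $\delta=0$.

We treat numerical parameters as rational (see Section 3.3 for rounding). Running times are expected times, so that rational probabilities can be sampled exactly. The letter $c$ denotes a sufficiently large absolute constant.

**Tests and pseudorandomness.** A *test* is a Boolean circuit $D(x,y)$, possibly randomized. When $x$ is fixed we write $Q(D)=\Pr_{y\sim Q}[D(x,y)=1]$. For a family $\mathcal D$ of tests of size at most $T_{\mathcal D}$, let
$$\Delta_x(P,Q)=\max_{D\in\mathcal D}|P(D)-Q(D)| .$$
A compression scheme *fools $\mathcal D$ with error $\alpha$* if, for every $x$, the distribution $Q$ of the decoded report satisfies $\Delta_x(P_x,Q)\le\alpha$.

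A function $G\colon\{0,1\}^\ell\to\{0,1\}^t$ is a *$(T,\beta)$-PRG* if no circuit of size $T$ distinguishes its output from uniform with advantage above $\beta$. By *exponentially strong PRGs* we mean such generators with $\ell=O(\log(T/\beta))$, computable in time $\mathrm{poly}(T/\beta)$, for all $T\ge t$ and $\beta\in(0,1)$. Exponentially secure cryptographic generators qualify. Such generators also exist if some language in $\mathrm{DTIME}(2^{O(n)})$ requires circuits of size $2^{\Omega(n)}$ for all large $n$ [IW97].

**Definition 2.2.** A *$(q,\gamma)$-tester* for $(\mathcal R,\mathcal D)$ is a randomized algorithm $A(x,z_1,\dots,z_q)$, which may run $\mathcal R(x)$, such that for every $x$:

- if the $z_i$ are i.i.d. from $P_x$, it accepts with probability at least $1-\gamma$;
- if the $z_i$ are i.i.d. from some $Q\in\mathcal B$ with $\Delta_x(P_x,Q)>\gamma$, it accepts with probability at most $\gamma$.

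The outputs of $\mathcal R(x)$ that $A$ uses can be drawn in advance. Together with the coins of $A$ they form its *tape*. We let $T_A\ge q$ bound the length of the tape, and also the running time and circuit size of $A$ given the tape.

## 3 Local Pseudo-Randomizers from Samples

We first describe how to choose a seed given a *score* $g\colon Y\to\mathbb R$, and then how to learn the score. For an integer $N$ let
$$K=\Big\{w\in[a,b]^N:\ \sum_i w_i=N\Big\},$$
and let $\Pi$ be the Euclidean projection onto $K$. By the optimality conditions, $\Pi(v)_i$ equals $v_i-\lambda$ clipped to $[a,b]$, where $\lambda$ is any number that makes the coordinates sum to $N$. Thus $\Pi$ can be computed by sorting. The formula also gives three properties.

- **(P1)** Adding a constant to all coordinates of $v$ does not change $\Pi(v)$.
- **(P2)** If $v\in[a,b]^N$, the coordinates of $v-\Pi(v)$ are all nonnegative or all nonpositive.
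- **(P3)** Increasing $v_i$ alone does not increase $\Pi(v)_k$ for any $k\ne i$, since the new $\lambda$ can be taken at least as large as the old one.

> **Algorithm 1: selection with score $g$ and generator $G$**
>
> 1. Draw independent uniform seeds $s_1,\dots,s_N\in\{0,1\}^\ell$ and set $y_i=\mathcal R_\emptyset(G(s_i))$.
> 2. Compute $w=\Pi(g(y_1),\dots,g(y_N))$.
> 3. Draw $I\in[N]$ with $\Pr[I=i]=w_i/N$ and send $s_I$.

The server decodes $s$ as $\mathcal R_\emptyset(G(s))$. Let $Q^G_g$ be the distribution of $y_I$. Let $Q_g$ be its distribution when the strings $G(s_i)$ are replaced by truly random ones.

**Lemma 3.1.** For all $g$ and $G$, Algorithm 1 sends each seed with probability in $[a2^{-\ell},b2^{-\ell}]$. Moreover $Q_g\in\mathcal B$.

*Proof.* The probability of sending $s$ is $\mathbb E\big[\frac1N\sum_i w_i\mathbf 1[s_i=s]\big]$. Each $w_i$ lies in $[a,b]$ and each $s_i$ is uniform. The same computation with $y_i\sim\rho$ gives the second claim. ∎

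These bounds survive averaging over $g$. The client may therefore compute $g$ from $x$ in any way it likes. The generator matters only for utility, and its effect does not grow with $N$.

**Lemma 3.2.** Suppose that for every $\theta$ the predicate $g(y)\ge\theta$ has a circuit of size $T_g$. Fix $x$ and a test $D$ of size $T_D$. If $G$ is a $(T,\beta)$-PRG with $T\ge T_\emptyset+T_D+2T_g+c$, then $|Q_g^G(D)-Q_g(D)|\le b\beta$.

*Proof.* By averaging we may fix the coins of $D$. We write $D(y)$ for $D(x,y)$. Replace the random strings by pseudo-random ones one at a time. At step $i$, condition on the other candidates and regard
$$F(y)=\frac1N\sum_k w_kD(y_k)$$
as a function of $y_i=y$. It suffices to show that $\mathbb E F$ changes by at most $b\beta/N$.

Take $y,y'$ with $g(y)\ge g(y')$, and let $w,w'$ be the resulting weights. By (P3), the numbers $w_k'-w_k$ for $k\ne i$ are nonnegative. Their sum is $w_i-w_i'$. Hence
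$$N\big(F(y)-F(y')\big)=w_iD(y)-w_i'D(y')-\sum_{k\ne i}(w_k'-w_k)D(y_k)\in[-w_i,w_i].$$
So $F$ takes values in an interval of length $b/N$.

Where $D(y)=0$ we have $F(y)=\frac1N\sum_{k\neq i}w_kD(y_k)$, a nonincreasing function of $g(y)$. Where $D(y)=1$ we have $F(y)=1-\frac1N\sum_{k\ne i}w_k(1-D(y_k))$, a nondecreasing function of $g(y)$. Since $Y$ is finite, every event $F(y)\ge\tau$ has the form
$$\big(D(y)=1\text{ and }g(y)\ge\theta_1\big)\quad\text{or}\quad\big(D(y)=0\text{ and }g(y)<\theta_0\big).$$
Composed with $\mathcal R_\emptyset$, this is a circuit of size at most $T$, so its probability changes by at most $\beta$. Integrating over $\tau$ in the interval proves the claim. ∎

We can now work with true randomness. The next lemma shows that the density ratio would be a good score.

**Lemma 3.3.** Let $P^*\in\mathcal B$ and let $f=P^*/\rho$ on the support of $\rho$. Then $\mathbb E_\rho(f-1)^2\le V$ and $\mathrm{TV}(P^*,Q_f)\le\frac12\sqrt{V/N}$.

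*Proof.* The first claim follows by expanding $\mathbb E_\rho[(b-f)(f-a)]\ge0$ and using $\mathbb E_\rho f=1$.

For the second, let $y_1,\dots,y_N$ be i.i.d. from $\rho$. Put $v_i=f(y_i)$, $w=\Pi(v)$ and $\bar v=\frac1N\sum_iv_i$. For any $h\colon Y\to\{0,1\}$, (P2) gives
$$P^*(h)-Q_f(h)=\mathbb E\Big[\frac1N\sum_i(v_i-w_i)h(y_i)\Big]\le\mathbb E|\bar v-1|_+=\tfrac12\mathbb E|\bar v-1|\le\tfrac12\sqrt{V/N}.\qquad∎$$

The client does not know $f$. It competes with $f$ by repeatedly adding distinguishers to its score. The following inequality holds for every sequence of distinguishers, so they may be chosen adaptively and at random.

**Lemma 3.4.** Let $\kappa\in(0,1)$ and $N=J=\lceil V/\kappa^2\rceil$. Let $h_1,\dots,h_J\colon Y\to\{0,1\}$ be arbitrary, and put $g_j=2\kappa\sum_{k<j}h_k$. If $P$ is within total variation distance $\delta$ of $\mathcal B$, then
$$\frac1J\sum_{j=1}^J\big(P(h_j)-Q_{g_j}(h_j)\big)\le\kappa+\delta .$$

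*Proof.* Choose $P^*\in\mathcal B$ within distance $\delta$ of $P$, and let $f=P^*/\rho$. Fix candidates $y_1,\dots,y_N$, and let $\mathbf 1\in K$ be the all-ones vector. For $\theta\in\mathbb R^N$ define
$$\Phi(\theta)=\max_{w\in K}\Big(\langle\theta,w-\mathbf 1\rangle-\tfrac12\|w-\mathbf 1\|_2^2\Big).$$
The maximizer is $\Pi(\mathbf 1+\theta)=\Pi(\theta)$. By strong concavity, the objective at any $w\in K$ is at most $\Phi(\theta)-\frac12\|w-\Pi(\theta)\|_2^2$. We also have $\langle u,w-\Pi(\theta)\rangle\le\frac12\|u\|_2^2+\frac12\|w-\Pi(\theta)\|_2^2$. Adding the two bounds gives
$$\Phi(\theta+u)\le\Phi(\theta)+\langle u,\Pi(\theta)-\mathbf 1\rangle+\tfrac12\|u\|_2^2. \tag{1}$$

Let $u_j\in\{-\kappa,\kappa\}^N$ have coordinates $\kappa(2h_j(y_i)-1)$, and let $\theta_j=\sum_{k<j}u_k$. By (P1), $w^j=\Pi(\theta_j)$ is the weight vector for the score $g_j$. Let $w^*$ be the weight vector for the score $f$. Summing (1) and using $\Phi(0)=0$,
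$$\sum_j\langle u_j,w^*-\mathbf 1\rangle-\tfrac12\|w^*-\mathbf 1\|_2^2\le\Phi(\theta_{J+1})\le\sum_j\langle u_j,w^j-\mathbf 1\rangle+\tfrac12JN\kappa^2 .$$
Therefore
$$\sum_j\langle u_j,w^*-w^j\rangle\le\tfrac12\|w^*-\mathbf 1\|_2^2+\tfrac12JN\kappa^2. \tag{2}$$

Now let the candidates be i.i.d. from $\rho$. Both $w^*$ and $w^j$ sum to $N$, so
$$\mathbb E\langle u_j,w^*-w^j\rangle=2\kappa N\big(Q_f(h_j)-Q_{g_j}(h_j)\big).$$
Projection does not increase the distance to $\mathbf 1$, so $\mathbb E\|w^*-\mathbf 1\|_2^2\le NV$ by Lemma 3.3. Dividing the expectation of (2) by $2\kappa NJ$ gives
$$\frac1J\sum_j\big(Q_f(h_j)-Q_{g_j}(h_j)\big)\le\frac V{4\kappa J}+\frac\kappa4\le\frac\kappa2 .$$
Finally, $\mathrm{TV}(P,Q_f)\le\delta+\kappa/2$ by Lemma 3.3. ∎

We obtain distinguishers from a tester by fixing all but one of its samples.

> **Algorithm 2: compression of $\mathcal R$ with a $(q,\gamma)$-tester $A$, on input $x$**
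>
> 1. Set $\kappa=\gamma/q$, $N=J=\lceil V/\kappa^2\rceil$ and $g_1=0$.
> 2. For $j=1,\dots,J$:
>    - Draw $i\in[q]$ uniformly, and draw a fresh tape for $A$.
>    - Independently draw $z_1,\dots,z_{i-1}$ from $P_x$ and $z_{i+1},\dots,z_q$ from $Q_{g_j}$.
>    - Let $h_j(y)=A(x,z_1,\dots,z_{i-1},y,z_{i+1},\dots,z_q)$, with the tape fixed.
>    - Set $g_{j+1}=g_j+2\kappa h_j$.
> 3. Draw $j\in[J]$ uniformly and run Algorithm 1 with $g_j$ and $G$.

A score is stored as its list of functions $h_k$. Samples from $Q_{g_j}$ are obtained by running Algorithm 1 with true randomness.

**Lemma 3.5.** If $\mathcal R$ is $(a,b,\delta)$-bounded, the score $g$ used in step 3 satisfies $\mathbb E\,\Delta_x(P_x,Q_g)\le3\gamma+q\delta$.

*Proof.* Condition on the rounds before $j$, and put $\Delta_j=\Delta_x(P_x,Q_{g_j})$. Let $p_i$ be the probability that $A$ accepts when its first $i$ samples come from $P_x$ and the rest from $Q_{g_j}$. Then
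$$\mathbb E\big[P_x(h_j)-Q_{g_j}(h_j)\big]=\frac1q\sum_{i=1}^q(p_i-p_{i-1})=\frac{p_q-p_0}q .$$
By Lemma 3.1, $Q_{g_j}\in\mathcal B$. So if $\Delta_j>\gamma$, then $p_q-p_0\ge1-2\gamma$. Otherwise we still have $p_q-p_0\ge-\gamma$. In both cases $p_q-p_0\ge\Delta_j-2\gamma$. Taking expectations in Lemma 3.4 gives $\frac1J\sum_j\mathbb E\Delta_j-2\gamma\le q(\kappa+\delta)=\gamma+q\delta$. ∎

The lemmas combine to give our main theorem.

**Theorem 3.6.** Let $\mathcal R$ be a deletion $\varepsilon$-DP randomizer and let $A$ be a $(q,\gamma)$-tester for $(\mathcal R,\mathcal D)$. Algorithm 2 sends $\ell$ bits and accesses $\mathcal R$ only by running it on $x$. It uses $\mathrm{poly}(e^\varepsilon,T_A,1/\gamma)$ arithmetic operations and calls to $\mathcal R$, $\mathcal R_\emptyset$, $A$ and $G$. Furthermore:

1. For every function $G\colon\{0,1\}^\ell\to\{0,1\}^t$, it is a deletion $\varepsilon$-DP randomizer.
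2. If $G$ is a $(T,\beta)$-PRG with $T\ge T_\emptyset+T_{\mathcal D}+c\,e^\varepsilon q^2T_A/\gamma^2$, then it fools $\mathcal D$ with error $3\gamma+e^\varepsilon\beta$.

In particular, exponentially strong PRGs give error $4\gamma$ with $\ell=O\big(\varepsilon+\log((T_\emptyset+T_{\mathcal D}+T_A)/\gamma)\big)$.

*Proof.* Each of the $J$ rounds draws fewer than $q$ samples from $Q_{g_j}$. Each such sample takes $N$ calls to $\mathcal R_\emptyset$, at most $NJ$ calls to $A$, and one projection. Each round also runs $\mathcal R$ at most $q+T_A$ times. This gives the bound on the cost.

Part 1 follows from Lemma 3.1, with the uniform distribution on seeds as the reference.

For part 2, a threshold of $g_j$ is a threshold of the sum of at most $J$ circuits of size $T_A$. So $T_g=O(JT_A)$, and Lemma 3.2 applies to every score that the algorithm can produce. For every $D\in\mathcal D$, Lemma 3.5 then gives
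$$\big|P_x(D)-\mathbb E\,Q_g^G(D)\big|\le\mathbb E\,\Delta_x(P_x,Q_g)+e^\varepsilon\beta\le3\gamma+e^\varepsilon\beta.\qquad∎$$

Part 1 does not use the correctness of $A$, or even the privacy of $\mathcal R$. A fault in either can affect only utility.

### 3.1 Explicit Lists of Tests

When the tests are listed explicitly, one small sample from $\mathcal R(x)$ serves for all rounds.

**Theorem 3.7.** Let $\mathcal R$ be deletion $\varepsilon$-DP, let $\mathcal D=\{D_1,\dots,D_m\}$, and let $\gamma\in(0,1)$. There is a client that runs $\mathcal R(x)$ only $q=\lceil\ln(2m)/(2\gamma^2)\rceil$ times and is deletion $\varepsilon$-DP for every $G$. It uses $\mathrm{poly}(e^\varepsilon,m,1/\gamma)$ arithmetic operations and calls to $\mathcal R_\emptyset$, $G$ and the tests. If $G$ is a $(T,\beta)$-PRG with $T\ge T_\emptyset+c\,e^\varepsilon T_{\mathcal D}/\gamma^2$, then it fools $\mathcal D$ with error $5\gamma+e^\varepsilon\beta$.

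*Proof.* Run Algorithm 2 with $\kappa=\gamma$ and the following choice of $h_j$. At the start, estimate all $P_x(D_k)$ from $q$ samples. In round $j$, estimate all $Q_{g_j}(D_k)$ from $q$ fresh samples of $Q_{g_j}$. Among the tests and their complements, pick the one for which the first estimate exceeds the second by the most. Fix its coins at random and call the result $h_j$.

Let $e_0$ and $e_j$ be the largest errors in the two sets of estimates. By Hoeffding's maximal inequality, each has expectation at most $\sqrt{\ln(2m)/(2q)}\le\gamma$. In expectation over the coins fixed in $h_j$,
$$P_x(h_j)-Q_{g_j}(h_j)\ge\Delta_x(P_x,Q_{g_j})-2e_0-2e_j .$$
Lemma 3.4 gives $\mathbb E\,\Delta_x(P_x,Q_g)\le5\gamma$. We conclude as in Theorem 3.6. ∎

For example, $\mathcal D$ may consist of all programs of at most $\log_2T'$ bits, run for $T'$ steps on $(x,y)$. This list has size $O(T')$, and it contains any fixed uniform time-$T'$ test once $T'$ is large enough.

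### 3.2 Fooling All Small Circuits

If the input is drawn from a given distribution, one public score can serve all users.

**Theorem 3.8.** Let $\mathcal R$ be deletion $\varepsilon$-DP, let $\mu$ be a distribution on $X$, let $T'\ge1$, and let $\gamma\in(0,1)$. Put $N=J=\lceil V/\gamma^2\rceil$. There is a function $g(x,y)$, equal to $2\gamma$ times a sum of fewer than $J$ circuits of size at most $T'+1$, with the following property.

The client that runs Algorithm 1 with score $g(x,\cdot)$ is deletion $\varepsilon$-DP for every $G$. If $G$ is a $(T,\beta)$-PRG with $T\ge T_\emptyset+c\,e^\varepsilon T'/\gamma^2$, then for $x\sim\mu$ no circuit of size $T'$ distinguishes $(x,\text{decoded report})$ from $(x,\mathcal R(x))$ with advantage above $\gamma+e^\varepsilon\beta$.

*Proof.* For any Boolean functions $h_1,\dots,h_J$ of $(x,y)$, put $g_j=2\gamma\sum_{k<j}h_k$. Applying Lemma 3.4 to each $x$ and averaging gives
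$$\frac1J\sum_j\mathbb E_{x\sim\mu}\big[P_x(h_j)-Q_{g_j(x,\cdot)}(h_j)\big]\le\gamma. \tag{3}$$
As long as some circuit of size $T'$ has advantage above $\gamma$ against $g_j$, let $h_j$ be that circuit or its complement, so that the $j$-th term of (3) exceeds $\gamma$. By (3) this cannot continue for $J$ rounds. Take $g=g_j$ at the round where it stops, and apply Lemmas 3.1 and 3.2. ∎

For $n$ users with independent inputs from $\mu$, a hybrid argument bounds the advantage of any size-$T'$ circuit on all $n$ input-report pairs by $n(\gamma+e^\varepsilon\beta)$.

The score in Theorem 3.8 is non-uniform, but for a particular protocol a score can be found efficiently. Suppose that $\mu$ is samplable, and that a size-$T'$ circuit $U$ on the $n$ pairs runs the server and accepts when its answer is good. Run the loop of Algorithm 2 offline on pairs $(x,y)$, with $\kappa=\gamma$, $q=n$, $A=U$, and a fresh input from $\mu$ for each sample. Publish a random $g_j$. By the telescoping sum in Lemma 3.5, $n$ times the conditional expectation of the $j$-th term of (3) is the loss in success probability under $g_j$ with true randomness. By (3) and Lemma 3.2, the compressed protocol loses at most $n(\gamma+e^\varepsilon\beta)$ in expected success probability.

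When the ratio is computable there is nothing to learn, and Lemmas 3.1–3.3 give the following.

**Corollary 3.9.** Let $\mathcal R$ be deletion $\varepsilon$-DP, and suppose that the thresholds of $P_x/\rho$ have circuits of size $T_f$. Algorithm 1 with score $P_x/\rho$ and $N=\lceil V/(4\gamma^2)\rceil$ is deletion $\varepsilon$-DP for every $G$. If $G$ is a $(T,\beta)$-PRG, then it fools all circuits of size $T-T_\emptyset-2T_f-c$ with error $\gamma+e^\varepsilon\beta$.

In the setting of [FT21], this improves the privacy guarantee and removes the factor $\ln(1/\gamma)$ from the error. Their client remains faster for small $\gamma$, since it examines only $e^\varepsilon\ln(1/\gamma)$ candidates.

### 3.3 Replacement DP and $(\varepsilon,\delta)$-DP

The proofs of Theorems 3.6–3.8 apply to every $(a,b,\delta)$-bounded randomizer, with $b$ in place of $e^\varepsilon$. The error increases by $q\delta$ in Theorem 3.6 and by $\delta$ in the other two. By Lemma 3.1, the client is deletion $\ln\max\{b,1/a\}$-DP and replacement $\ln(b/a)$-DP.

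Suppose that $\mathcal R$ is replacement $\varepsilon_r$-DP and not constant. Take $\rho$ proportional to $\min_xP_x$, with $a=\sum_y\min_xP_x(y)$ and $b=e^{\varepsilon_r}a$. If this $\rho$ is efficiently samplable, we preserve $\varepsilon_r$ exactly. The usual references of RAPPOR and PrivUnit also have $b/a=e^{\varepsilon_r}$. For an arbitrary reference we obtain only twice the deletion parameter, whereas [FT21] nearly preserve $\varepsilon_r$ by using the ratio.

By the next lemma, we compress deletion $(\varepsilon,\delta)$-DP randomizers into *purely* $\varepsilon$-DP ones. It also shows that rounding $a$ up and $b$ down by $\zeta$ adds at most $\zeta$ to $\delta$.

**Lemma 3.10.** If $u=\sum_y|P(y)-b\rho(y)|_+$ and $v=\sum_y|a\rho(y)-P(y)|_+$ are at most $\delta$, then $P$ is within total variation distance $\delta$ of $\mathcal B$. In particular, a deletion $(\varepsilon,\delta)$-DP randomizer is $(e^{-\varepsilon},e^\varepsilon,\delta)$-bounded.

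*Proof.* Clip $P$ pointwise to $[a\rho,b\rho]$. The total mass becomes $1-u+v$. If $u\ge v$, add mass $u-v$ while staying below $b\rho$, which is possible since $b>1$. The resulting $Q\in\mathcal B$ has $\sum_y|P(y)-Q(y)|_+\le u$. If $u<v$, remove mass $v-u$ while staying above $a\rho$. Then $\sum_y|Q(y)-P(y)|_+\le v$. ∎

## 4 Lower Bounds

None of the results in this section requires the compressed message to be private.

### 4.1 An Efficient Randomizer That Cannot Be Compressed Efficiently

An *$S$-secure trapdoor permutation* is a distribution over keys $\mathsf{pk}$ that index permutations $F_{\mathsf{pk}}$ of $\{0,1\}^t$, with three properties.

- $F_{\mathsf{pk}}(r)$ is computable from $(\mathsf{pk},r)$ in time $\mathrm{poly}(t)$.
- Each $F_{\mathsf{pk}}^{-1}$ has a circuit of size $\mathrm{poly}(t)$.
- For a random key and uniform $r$, no circuit of size $S$ predicts the first bit of $r$ from $(\mathsf{pk},F_{\mathsf{pk}}(r))$ with probability above $1/2+1/S$.

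Any subexponentially one-way trapdoor permutation $F$ on bit strings gives $S=2^{t^{\Omega(1)}}$. This follows from the Goldreich–Levin theorem [GL89], by passing to $(r_0,r,u)\mapsto(r_0\oplus\langle r,u\rangle,F(r),u)$.

**Theorem 4.1.** Assume an $S$-secure trapdoor permutation. Fix $\varepsilon>0$ and a power of two $\tau\le\tanh(\varepsilon/2)$. There is a $\mathrm{poly}(t)$-time randomizer with outputs in $\{0,1\}^t$, which is replacement $\varepsilon$-DP and deletion $\varepsilon$-DP with uniform reference, and a bound $T'=\mathrm{poly}(t)$, such that the following holds.

Suppose that an $\ell$-bit encoder of circuit size at most $S-c(t+\ell)$ and an arbitrary decoder, possibly sharing randomness, fool all circuits of size $T'$ with error $\tau/4$. Then $\ell\ge\log_2(\tau S)-1$.

*Proof.* An input is a pair $x=(\mathsf{pk},z)$ of a valid key and a string $z\in\{0,1\}^t$. The randomizer draws $r$ whose first bit is $1$ with probability $(1+\tau)/2$ and whose other bits are uniform. It outputs $F_{\mathsf{pk}}(r)\oplus z$. Every output has probability $(1\pm\tau)2^{-t}$, and $(1+\tau)/(1-\tau)\le e^\varepsilon$. This proves both privacy claims.

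Let $\sigma(\mathsf{pk},v)$ be $1$ if the first bit of $F^{-1}_{\mathsf{pk}}(v)$ is $1$, and $-1$ otherwise. For each $x$, the test $\sigma(\mathsf{pk},y\oplus z)=1$ has a circuit of size $T'=\mathrm{poly}(t)$. It accepts $\mathcal R(x)$ with probability $(1+\tau)/2$. Hence, for a random key and uniform $z$,
$$\mathbb E\,\sigma\big(\mathsf{pk},\mathrm{Dec}(\mathrm{Enc}(\mathsf{pk},z))\oplus z\big)\ge\tau/2 .$$
Fix all coins of the encoder and decoder so that this inequality still holds. Then some message $s$, with $y^*=\mathrm{Dec}(s)$, satisfies
$$\mathbb E\big[\mathbf 1[\mathrm{Enc}(\mathsf{pk},z)=s]\cdot\sigma(\mathsf{pk},y^*\oplus z)\big]\ge\tau2^{-\ell-1}.$$

Given $(\mathsf{pk},v)$ with $v=F_{\mathsf{pk}}(r)$, predict that the first bit of $r$ is $1$ exactly when $\mathrm{Enc}(\mathsf{pk},v\oplus y^*)=s$. This predictor has size at most $S$. The string $v\oplus y^*$ is uniform and independent of the key, and $\mathbb E\,\sigma(\mathsf{pk},v)=0$. So the prediction is correct with probability at least $1/2+\tau2^{-\ell-1}$. Thus $\tau2^{-\ell-1}\le1/S$. ∎

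Under subexponential security, efficient clients therefore need $t^{\Omega(1)}$ bits. The conclusion of the main theorem of [FT21] cannot be extended unchanged to all efficiently samplable randomizers. Likewise, the average over $\mu$ in Theorem 3.8 cannot be replaced by a maximum over inputs.

### 4.2 Clients That Use Only Samples

Fix $\rho$, $\varepsilon$ and $\mathcal D$. A *black-box compressor with error $\gamma$* has an encoder that maps $x$ and $q$ samples from an unknown $P\in\mathcal B$ to $\ell$ bits. Its decoder may be randomized and sees only these bits. For all $x$ and $P\in\mathcal B$, the decoded distribution must be within $\gamma$ of $P$ in $\Delta_x$. For fixed $x$ we write $\nu_P$ for the distribution of the message.

A *black-box tester* satisfies Definition 2.2 with every $P\in\mathcal B$ in place of $P_x$, when it is given samples from $P$. Theorem 3.6 turns a black-box tester into a black-box compressor. The converse also holds.

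**Theorem 4.2.** A black-box compressor with error $\gamma$ yields a black-box $(qM,3\gamma)$-tester that runs the encoder $2M$ times, where $M=\lceil2^{\ell+2}/\gamma^4\rceil$.

*Proof.* Run the encoder $M$ times on samples from $P$ and $M$ times on samples from $Q$. Accept if the two empirical message distributions are at total variation distance less than $\gamma/2$.

If $Q=P$, then $\nu_Q=\nu_P$. If $\Delta_x(P,Q)>3\gamma$, then the decoded distributions are more than $\gamma$ apart, so $\mathrm{TV}(\nu_P,\nu_Q)>\gamma$. By Cauchy–Schwarz, each empirical distribution has expected total variation error at most $\frac12\sqrt{2^\ell/M}\le\gamma^2/4$. By Markov's inequality, the two errors sum to less than $\gamma/2$ with probability at least $1-\gamma$. In that event the tester is correct. ∎

Suppose that exponentially strong PRGs exist and that $e^\varepsilon$, $T_\emptyset$ and $T_{\mathcal D}$ are polynomially bounded. Then polynomial-time black-box compression to logarithmic length is possible for every inverse-polynomial error *if and only if* polynomial-time black-box testing is.

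Finally we bound the number of samples. The first part of the next theorem shows that the number of runs in Theorem 3.7 is optimal up to a constant when $m\ge(\ell/\gamma^2)^2$. The second part rules out negligible error in polynomial time, even for short lists of tests.

**Theorem 4.3.** Let $\tau=1-e^{-\varepsilon}$, $0<\gamma\le\tau/12$ and $\ell\ge1$.

1. For every $m$ there are a reference distribution and $m$ tests for which every $\ell$-bit black-box compressor with error $\gamma$ has $q\ge\ln(1+2\gamma^2m/\ell)/(36\gamma^2)$.
2. There are a reference distribution and $O(\ell+\log(1/\gamma))$ tests for which every such compressor has $q\ge\tau/(24\sqrt\gamma)$.

*Proof.* (1) Let $\rho$ be uniform on $\{\pm1\}^m$, and let the $k$-th test be $y_k=1$. The distribution $P_k(y)=\rho(y)(1+6\gamma y_k)$ lies in $\mathcal B$. The $k$-th test separates it from $\rho$ by $3\gamma$, so $\mathrm{TV}(\nu_{P_k},\nu_\rho)\ge\gamma$.

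Let $Z_k$ be the $k$-th column of the $q\times m$ sample matrix, and let $W$ be the message. Under $\rho$ the columns are independent, so $\sum_kI(Z_k;W)\le H(W)\le\ell$ in nats. Fix $k$ with $I(Z_k;W)\le\ell/m$.

Passing from $\rho$ to $P_k$ changes only the distribution of $Z_k$. The likelihood ratio $L$ satisfies $\mathbb E_\rho(L-1)^2=(1+36\gamma^2)^q-1$. Moreover
$$\nu_{P_k}-\nu_\rho=\mathbb E_\rho\big[(L-1)\big(\nu_\rho(\cdot\mid Z_k)-\nu_\rho\big)\big].$$
The Cauchy–Schwarz and Pinsker inequalities give $\gamma^2\le(e^{36\gamma^2q}-1)\,\ell/(2m)$, as required.

(2) Let $m=\lceil128(\ell+\ln(1/\gamma))\rceil$, and let $p\le1$ be the power of two in $[12\gamma/\tau,24\gamma/\tau)$. Let $\rho$ be uniform on $\{\pm1\}^m$ with probability $p$, and the zero vector otherwise. The tests are $y\neq0$ and $y_k=1$ for $k\in[m]$. Put $P_k(y)=\rho(y)(1+\tau y_k)$, which lies in $\mathcal B$.

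Suppose that $q\le\sqrt\gamma/p$, and let $\hat y$ be the decoded report. Accuracy implies
$$\Pr_{P_k}[\hat y_k=1]-\Pr_\rho[\hat y_k=1]\ge p\tau/2-2\gamma .$$
The event that all samples are zero contributes nothing to this difference. The event that at least two are nonzero contributes at most $(pq)^2\le\gamma$. On the remaining event $E$ there is exactly one nonzero sample $z$, and the likelihood ratio is $1+\tau z_k$. Averaging over $k$ gives
$$p\tau/2-3\gamma\le\tau\,\mathbb E_\rho[\mathbf 1_E\,C],\qquad\text{where } C=\frac1m\sum_kz_k\mathbf 1[\hat y_k=1].$$

For fixed decoder coins, $\hat y$ takes at most $2^\ell$ values. Under $\rho$ and given $E$, the vector $z$ is uniform. Hoeffding's inequality and a union bound give $\Pr_\rho[E\text{ and }C>1/8]\le2^\ell e^{-m/128}\le\gamma$. Also $C\le1$, and $C=0$ unless $\hat y\ne0$, which has probability at most $p+\gamma$. Hence $\mathbb E_\rho[\mathbf 1_EC]\le(p+\gamma)/8+\gamma$.

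It follows that $p\tau\le11\gamma$, contradicting the choice of $p$. So $q>\sqrt\gamma/p\ge\tau/(24\sqrt\gamma)$. ∎

## 5 Frequency and Mean Estimation

In these problems the server estimates $\frac1n\sum_i\psi(x_i)\in\mathbb R^d$ by $\frac1n\sum_i\phi(y_i)$. Here $\psi(x)$ is the one-hot encoding of $x$ for frequency estimation, and $\psi(x)=x$ for mean estimation. Write $\mathrm{err}(x,y)=\phi(y)-\psi(x)$. For such estimators Theorem 3.7 gives a guarantee on every dataset.

**Corollary 5.1.** Let $\mathcal R$ be deletion $\varepsilon$-DP. Suppose that $\mathbb E\,\mathrm{err}(x,\mathcal R(x))=0$ and $\|\mathrm{err}(x,y)\|_2\le L$ for all $x,y$, where $L\ge1$ is a power of two. Suppose that $\mathcal R$, $\mathcal R_\emptyset$ and $\mathrm{err}$ are computable in time $T_0$, the last with fixed-point output.

If exponentially strong PRGs exist, then for every $\xi\in(0,1)$ there is a deletion $\varepsilon$-DP client that sends $O(\varepsilon+\log(T_0dL/\xi))$ bits and runs in time $\mathrm{poly}(e^\varepsilon,T_0,d,L,1/\xi)$. For every $n$ and every dataset, the expected squared $\ell_2$ error exceeds that of the original protocol by at most $\xi$.

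*Proof.* Use $d+1$ randomized tests. Their acceptance probabilities are $(1+\mathrm{err}_k(x,y)/L)/2$ for $k\in[d]$, and $\|\mathrm{err}(x,y)\|_2^2/L^2$. Apply Theorem 3.7 with total error $\alpha=\xi/(5dL^2)$.

For each user, the mean of $\mathrm{err}$ now has squared norm at most $4dL^2\alpha^2$, and $\mathbb E\|\mathrm{err}\|_2^2$ grows by at most $L^2\alpha$. The users' reports are independent. So the expected squared norm of the average error grows by at most $L^2\alpha/n+4dL^2\alpha^2\le\xi$. ∎
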